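\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NARR}{\textup{NAR}$_R$}
\newcommand{\NARL}{\textup{NAR}$_L$}
\newcommand{\SLBA}{\textup{SLBA}$_L$}

\title{Deriving the Threshold between Egalitarianism and Proportionality in Claims Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The P--CEA rule with threshold $L$ honors claims up to $L$, as equally as the estate allows, and divides the rest in proportion to the unpaid claims. Bandyopadhyay, Ertemel, Kumar and Mukherjee (2026) axiomatize it by two requirements that both name $L$. We derive the threshold from axioms that contain no parameter. Our main axiom says that a group cannot gain by reallocating its claims if none of its members is paid in full, before or after. For any fixed population of at least three agents, this axiom, continuity, composition down, full-compensation consistency and equal treatment of equals characterize the whole P--CEA family. Without equal treatment, they characterize the rules that follow a fixed path to personal baselines and then divide proportionally, except that the last stage need not be proportional when exactly two baselines are finite. For a given $L$, we show that the original characterization can fail when exactly two claims reach $L$, and that it is stable when at least three do. If coalitions above the threshold gain at most $\varepsilon$ and the guarantees are missed by at most $\delta$ in total, every award is within $4\varepsilon+7\delta$ of the P--CEA award. The coefficient $4$ is best possible.
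\end{abstract}

\section{Introduction}

A \emph{claims problem} asks how to divide an estate that falls short of the claims on it. Two classical answers are the \emph{Proportional rule} and the \emph{Constrained Equal Awards (CEA) rule}. Between them lies a familiar procedure: honor every claim up to a threshold $L$, and divide what is left in proportion to the unpaid parts. Bandyopadhyay, Ertemel, Kumar and Mukherjee (2026), henceforth BEKM, call these rules the \emph{P--CEA family}. Their main theorem states that two axioms single out the member with threshold $L$. The first, \NARL, forbids profitable reallocations of claims above $L$. The second, \SLBA, guarantees each agent her claim up to $L$.

Both axioms contain $L$, and the second prescribes the first stage of the rule outright. They therefore do not explain why there should be a threshold, why it should be common to all agents, or why it should stay fixed as the claims and the estate change. We answer these questions with axioms in which no parameter appears.

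Taxation illustrates the idea. If claims are incomes and awards are after-tax incomes, a P--CEA rule is a flat tax with exemption $L$, as long as the revenue can be raised from income above $L$. Taxpayers can lower their joint bill by shifting income to an exempt relative. They cannot lower it by shifting income among people who are all liable before and after the shift. This property can be stated without knowing the exemption, since the rule itself reveals who is liable. Together with standard requirements, it forces a fixed exemption and a flat rate.

In other applications, such as sharing a carbon budget among countries of different sizes, a common threshold is inappropriate. We therefore also determine what remains when symmetry is dropped.

\subsection{Overview of Our Results}

Call an agent \emph{rationed} if she is not paid in full. \emph{No Advantageous Reallocation among Rationed Agents} (\NARR) requires that a group not gain from a reallocation of its claims before and after which all its members are rationed. For every $L$, it is implied by the two axioms of BEKM.

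Our first result (Theorem~\ref{th:sym}) holds for any fixed population of at least three agents. A rule satisfies \NARR, continuity, composition down, full-compensation consistency and equal treatment of equals if and only if it is a P--CEA rule for some $L\in[0,\infty]$. No lower bound on awards is assumed, and the five axioms are independent.

Our second result (Theorem~\ref{th:asym}) drops equal treatment and classifies all rules satisfying the other four axioms. Awards follow a fixed monotone path up to a vector of personal baselines, some of which may be infinite, and the remainder is divided proportionally. The one exception occurs when exactly two baselines are finite, and we describe it completely.

Our third result (Theorem~\ref{th:stab}) returns to a given threshold. The theorem of BEKM is incorrect as stated, because their axioms do not determine the awards when exactly two claims reach $L$. When at least three do, we prove a quantitative version under weaker hypotheses. If \NARL\ holds up to $\varepsilon$ and \SLBA\ up to a total shortfall $\delta$, each award is within $4\varepsilon+7\delta$ of the P--CEA award. The bound does not depend on the number of agents or the size of the claims, and the coefficient $4$ is optimal. Adding full-compensation consistency repairs the original statement on all problems with $n\ge3$ (Corollary~\ref{cor:repair}).

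\subsection{Relevant Literature}

The model is due to O'Neill (1982), and Thomson (2019) surveys it. No advantageous reallocation was introduced by Moulin (1985). Chun (1988) and Ju, Miyagawa and Sakai (2007) study its connection with proportionality, and Ju (2013) restricts it to coalitions connected in a given network. Our use of Cauchy's equation is a local form of the argument in this literature. The new difficulty is that the permitted reallocations depend on the unknown rule. The closest result in spirit is that of Moulin (1987) for surplus sharing, where awards are not capped by claims. There, no advantageous reallocation, path independence and separability leave equal and proportional sharing.

Before BEKM, Thomson (2015) studied award paths that follow the $45$-degree line and then head straight for the claims vector, together with their consistent extensions. The $\alpha_{\min}$ rule of Gim\'enez-G\'omez and Peris (2014) uses the smallest claim as the threshold. Hougaard, Moreno-Ternero and \O sterdal (2013) study rationing with personal baselines that are part of the data. Fixed-path rules, which form the first stage of our rules, are studied by Moulin (1999), Mart\'inez (2009) and Stovall (2014).

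Extending Young (1988), Chambers and Moreno-Ternero (2017) characterize the continuous, symmetric and consistent rules satisfying composition down. Their class is infinite-dimensional and contains the P--CEA family. We do not use their result, since we have a fixed population, a weaker form of consistency and, in Theorem~\ref{th:asym}, no symmetry. Moulin (2000), with scale invariance, and Schlegel (2026), without it, classify the consistent rules satisfying both composition down and composition up. They also meet exceptional two-agent classes. Their families exclude the P--CEA rules with $0<L<\infty$, which violate composition up (Section~\ref{sec:dual}).

Theorem~\ref{th:stab} is a stability result in the sense of Hyers (1941), whose doubling idea we adapt. The extremal example uses a function that varies slowly on a logarithmic scale, a device familiar from Kalton and Peck (1979).

\subsection{Structure of the Paper}

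Section~2 sets out the model and the rules. Section~3 contains the three theorems. Section~4 treats losses in place of awards, and Section~5 concludes.

\section{Model}

Fix a set of agents $N=\{1,\dots,n\}$. For a vector $x$ and $S\subseteq N$, write $x_S=\sum_{i\in S}x_i$. The minimum $x\wedge y$, the maximum $x\vee y$ and the positive part $x^+$ are taken coordinatewise, with scalars treated as constant vectors. We write $x\ll y$ if $x_i<y_i$ for all $i$, and $x^{-j}$ for $x$ with its $j$th coordinate replaced by $0$.

A \emph{claims problem} is a pair $(c,e)$ with $c\in\R^N_+$ and $0\le e\le c_N$. Claims are not assumed to be ordered. A \emph{rule} $\varphi$ assigns to each problem a vector with $0\le\varphi(c,e)\le c$ and $\varphi_N(c,e)=e$. Agent $i$ is \emph{rationed} if $\varphi_i(c,e)<c_i$, and \emph{paid in full} otherwise. A \emph{reallocation by $S$} replaces $c$ by a vector $c'\in\R^N_+$ that agrees with $c$ outside $S$ and has $c'_S=c_S$.

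\subsection{Benchmark Rules}

The Proportional rule is $P(c,e)=(e/c_N)c$, with $P(0,0)=0$. The CEA rule selects $c\wedge\lambda$ and the Constrained Equal Losses (CEL) rule selects $(c-\mu)^+$, where the scalars $\lambda,\mu\ge0$ balance the budget. For $L\in[0,\infty]$, the P--CEA rule is
\[
\psi^L(c,e)=
\begin{cases}
CEA(c,e)&\text{if } e\le (c\wedge L)_N,\\
c\wedge L+P\big((c-L)^+,\,e-(c\wedge L)_N\big)&\text{otherwise.}
\end{cases}
\]
The first line is BEKM's convention of replacing $L$ by $\min\{L,\lambda\}$. Thus $\psi^0=P$ and $\psi^\infty=CEA$.

\subsection{A Family of Baseline Rules}

A \emph{baseline path} is a continuous, nondecreasing map $w:[0,1]\to[0,\infty]^N$ with $w(0)=0$. Its endpoint $B=w(1)$ is the vector of \emph{baselines}. Let $M(w)=\{i:B_i<\infty\}$. Vectors indexed by a subset of $N$ are completed with zeros.

\begin{definition}[Baseline Rules]
Given a baseline path $w$ and a rule $\rho$ for the population $M(w)$, let
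\[
\psi^{w,\rho}(c,e)=
\begin{cases}
c\wedge w(t),\ \text{ where } (c\wedge w(t))_N=e,&\text{if } e\le (c\wedge B)_N,\\
c\wedge B+\rho\big((c-B)^+,\,e-(c\wedge B)_N\big)&\text{otherwise.}
\end{cases}
\]
\end{definition}

We call the two cases the \emph{first} and \emph{second stage}. In the first stage, a suitable $t$ exists by continuity, and all suitable $t$ give the same awards by monotonicity. If $M(w)$ is empty, the second stage never occurs. The rule $\psi^L$ is obtained when $w$ runs along the diagonal to $(L,\dots,L)$ and $\rho=P$. Other paths give weighted CEA rules and priority rules.

\begin{example}\label{ex:one}
Let $c=(1,4,8)$ and $e=9$. CEA selects $(1,4,4)$. The rule $\psi^2$ first pays $(1,2,2)$ and ends at $(1,3,5)$. With $w(t)=t\,(2,1,3)$, the rule $\psi^{w,P}$ first pays $(1,1,3)$ and ends at $(1,2.5,5.5)$.
\end{example}

We use four standard properties.

\medskip
\noindent\textbf{Continuity.} The map $(c,e)\mapsto\varphi(c,e)$ is continuous.

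\medskip
\noindent\textbf{Equal Treatment of Equals.} If $c_i=c_j$, then $\varphi_i(c,e)=\varphi_j(c,e)$.

\medskip
\noindent\textbf{Composition Down.} If $e'\le e$, then $\varphi(c,e')=\varphi(\varphi(c,e),e')$.

This gives $\varphi(c,e')\le\varphi(c,e)$, which we call \emph{monotonicity}.

\medskip
\noindent\textbf{Full-Compensation Consistency.} If $\varphi_j(c,e)=c_j$, then $\varphi(c^{-j},e-c_j)=\varphi(c,e)^{-j}$.

In words, an agent who is paid in full can be \emph{removed} with her award without affecting the others. Several such agents can be removed one after another. This fixed-population version of a known property (see Thomson, 2019) follows from the usual consistency, because the two problems reduce to the same problem for $N\setminus\{j\}$.

\medskip
The Proportional rule has all four properties.

\begin{proposition}\label{pr:basic}
If $\rho$ satisfies continuity, composition down and full-compensation consistency, so does $\psi^{w,\rho}$.
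\end{proposition}

\begin{proof}
\textit{Continuity.} The two formulas agree when $e=(c\wedge B)_N$, and the second is continuous. For the first, let $(c^k,e^k)\to(c,e)$ with parameters $t_k$. Along any subsequence with $t_k\to t$, the awards converge to $c\wedge w(t)$. This vector has total $e$, so it is the award at $(c,e)$.

\textit{Composition down.} Let $x=\psi^{w,\rho}(c,e)$ and $e'\le e$. If $x=c\wedge w(t)$, then $e'$ is reached at some $t'\le t$, and $x\wedge w(t')=c\wedge w(t')$. In the second stage, $x\wedge B=c\wedge B$ and $(x-B)^+$ is the award of $\rho$. So $c$ and $x$ have the same first stage, and composition down for $\rho$ handles the second.

\textit{Full-compensation consistency.} In the first stage, the same $t$ works after the removal of an agent $j$ who is paid in full. In the second, $j$ receives her whole residual claim $(c_j-B_j)^+$. Removing her deletes that claim and lowers the residual estate by the same amount, so the property of $\rho$ applies.
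\end{proof}

\section{Axiomatic Characterizations}

\begin{axiom}[No Advantageous Reallocation among Rationed Agents (\NARR)]
If $c'$ is obtained from $c$ through a reallocation by $S$, and every member of $S$ is rationed at both $(c,e)$ and $(c',e)$, then $\varphi_S(c',e)\le\varphi_S(c,e)$.
\end{axiom}

Exchanging $c$ and $c'$ shows that the inequality is an equality. The axiom is silent about any reallocation in which some participant is paid in full, before or after. It holds for $P$ and, trivially, for every rule with at most two agents.

\begin{lemma}\label{lem:nar}
If $\rho$ satisfies \NARR, so does $\psi^{w,\rho}$. In particular, every $\psi^L$ does.
\end{lemma}

\begin{proof}
Let $S,c,c'$ be as in the axiom. Suppose both problems are in the first stage, with parameters $t$ and $t'$. Then $S$ receives $w_S(t)$ and $w_S(t')$. A gain requires $t'>t$. But then no outsider loses, contrary to budget balance.

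Otherwise one problem, say $(c,e)$, is in the second stage. Its rationed agents have $c_i>B_i$, so $(c'\wedge B)_N\le(c\wedge B)_N<e$. Hence $(c',e)$ is also in the second stage, and $c'_i>B_i$ on $S$. Thus $c\wedge B=c'\wedge B$, and the residual problems differ through a reallocation by $S$, whose members are rationed in both. The axiom for $\rho$ gives equal totals.
\end{proof}

\subsection{The Emergence of a Baseline}

We first study the problems in which everyone is rationed. For $C>0$, $\ell\in\R^N$ and $0\le e<C$, put
\begin{gather*}
\Delta_C=\{c\in\R^N_+:c_N=C\},\qquad \Delta_C(\ell)=\{c\in\Delta_C:c\gg\ell\},\\
U(C,e)=\{c\in\Delta_C:\varphi(c,e)\ll c\}.
\end{gather*}
Vectors in $U(C,e)$ are strictly positive, so for a continuous rule $U(C,e)$ is open in the hyperplane $c_N=C$. Under monotonicity, $U(C,e)\subseteq U(C,e')$ for $e'\le e$.

We need a standard consequence of the lemma of Knaster, Kuratowski and Mazurkiewicz (1929). That lemma says that closed sets $A_1,\dots,A_n\subseteq\Delta_C$ have a common point if, for each nonempty $S$, every point supported on $S$ lies in $\bigcup_{i\in S}A_i$.

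\begin{lemma}\label{lem:onto}
If $f:\Delta_C\to\Delta_D$ is continuous and $f_i(c)=0$ whenever $c_i=0$, then $f$ is onto.
\end{lemma}

\begin{proof}
Given $y\in\Delta_D$, let $A_i=\{c:f_i(c)\ge y_i\}$. If $c$ is supported on $S$, then $f_S(c)=D\ge y_S$, so $c\in A_i$ for some $i\in S$. At a common point, $f(c)\ge y$ and hence $f(c)=y$.
\end{proof}

\begin{lemma}\label{lem:cell}
Let $n\ge3$, and let $\varphi$ satisfy \NARR, continuity and composition down. For $0\le e<C$, there are unique $b=b(C,e)<1$ and $\ell=\ell(C,e)\in\R^N_+$ such that
\[
U(C,e)=\Delta_C(\ell)\ne\emptyset\quad\text{and}\quad\varphi(c,e)=\ell+b\,(c-\ell)\ \text{ for all } c\in U(C,e).
\]
Both $b$ and $\ell$ are continuous in $e$, and $\ell$ is nondecreasing in $e$.
\end{lemma}

\begin{proof}
Write $U=U(C,e)$. Lemma~\ref{lem:onto}, applied to the loss map $c\mapsto c-\varphi(c,e)$, shows that $U$ is nonempty.

\textit{Step 1: The rule is affine on each component.} Take $c^0\in U$ and $r>0$ such that $c^0+z\in U$ whenever $z_N=0$ and $\max_i|z_i|<r$. By \NARR\ for $N\setminus\{i\}$ and budget balance,
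\[
\varphi_i(c^0+z,e)=\varphi_i(c^0,e)+g_i(z_i)
\]
for continuous functions $g_i$ on $(-r,r)$ with $g_i(0)=0$. For distinct $i,j,k$, budget balance gives
\[
g_i(s)+g_j(t)+g_k(-s-t)=0\qquad\text{whenever }|s|,|t|,|s+t|<r.
\]
Setting $t=0$ and then $s=0$ shows that all the $g_i$ equal one odd function $g$. Hence $g(s+t)=g(s)+g(t)$, and by continuity $g(s)=bs$. So $\varphi(c,e)=a+bc$ near $c^0$, for a unique vector $a$ and scalar $b$. The pair $(a,b)$ is locally constant, hence constant on each connected component $V$ of $U$.

\textit{Step 2: Each component is a simplex.} The convex set $V^*=\{c\in\Delta_C:a+bc\ll c\}$ contains $V$ as an open subset. If $c\in V^*$ is a limit of points of $V$, then $\varphi(c,e)=a+bc\ll c$. So $c\in U$, and therefore $c\in V$. Being open and closed in $V^*$, the set $V$ equals $V^*$. If $b=1$, then $V^*=\Delta_C$, which is impossible because an agent with a zero claim is not rationed. So $b\ne1$.

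For $t\in[0,e]$, the set $V$ lies in one component of $U(C,t)$. Thus $\varphi(c,t)=a(t)+b(t)c$ on $V$, with $b(t)\ne1$. Evaluating at two fixed points of $V$ shows that $a(t)$ and $b(t)$ are continuous. Since $b(0)=0$, we get $b<1$. With $\ell=a/(1-b)$, we have $V=\Delta_C(\ell)$. If $\ell_i<0$, we could move all of $i$'s claim to another agent without leaving $V$. Hence $\ell\ge0$.

\textit{Step 3: There is only one component.} Take $c\in V$ and $c'\in U$. Let $T$ be the set of $t\in[0,e]$ for which the segment $[c,c']$ lies in $U(C,t)$. It contains $0$, and it is open in $[0,e]$ by continuity and compactness. Since $c'\in U(C,t)$ for all $t\le e$, Step~2 shows that $t\in T$ if and only if $\varphi(c',t)=a(t)+b(t)c'$. So $T$ is also closed. Hence $e\in T$ and $c'\in V$.

Continuity of $b$ and $\ell$ was shown in Step~2. Monotonicity of $\ell$ follows from the nesting of the sets $U(C,e)$, since $\ell_i=\inf\{c_i:c\in U(C,e)\}$.
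\end{proof}

So far $\ell$ may depend on both the total claim and the estate. The next lemma shows that it is independent of the total claim, and that it stops moving as soon as awards respond to claims.

\begin{lemma}\label{lem:path}
Under the hypotheses of Lemma~\ref{lem:cell}, there are $e^*\in[0,\infty]$ and a continuous nondecreasing map $p:[0,e^*]\cap\R\to\R^N_+$ with $p_N(e)=e$ such that:
\begin{enumerate}
\item[(i)] $\varphi(c,e)=p(e)$ whenever $e\le e^*$ and $c\ge p(e)$;
\item[(ii)] if $e^*<\infty$ and $q=p(e^*)$, then $\varphi(c,e)=q+P(c-q,e-e^*)$ whenever $c\ge q$ and $e^*\le e\le c_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C>D>e$. The map $F=\varphi(\cdot,D):\Delta_C\to\Delta_D$ is onto by Lemma~\ref{lem:onto}. Hence $W_e=F^{-1}(U(D,e))$ is a nonempty open set with $F(W_e)=U(D,e)$. For $c\in W_e$, composition down gives $\varphi(c,e)=\varphi(F(c),e)\ll F(c)\le c$. Thus $W_e\subseteq U(C,e)$, and on $W_e$,
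\begin{equation}\label{eq:comp}
\ell(C,e)+b(C,e)\big(c-\ell(C,e)\big)=\ell(D,e)+b(D,e)\big(F(c)-\ell(D,e)\big).
\end{equation}

\textit{Part (i).} The left side of \eqref{eq:comp} is constant on $W_e$ exactly when $b(C,e)=0$, and the right side exactly when $b(D,e)=0$. So these two conditions are equivalent, and they imply $\ell(C,e)=\ell(D,e)$. Call $e$ \emph{flat} if $b(C,e)=0$ for one, hence every, $C>e$. For flat $e$, let $p(e)$ be the common value of $\ell(C,e)$. Then $\varphi(c,e)=p(e)$ for $c\gg p(e)$, and by continuity for $c\ge p(e)$. In particular, $p_N(e)=e$.

The estate $0$ is flat. If $e$ is flat and $e'<e$, then $\varphi(c,e')=\varphi(p(e),e')$ is constant on $U(C,e)$, so $e'$ is flat. By continuity of $b(C,\cdot)$, the flat estates form a closed interval $[0,e^*]\cap\R$. The map $p$ is continuous and nondecreasing by Lemma~\ref{lem:cell}.

\textit{Part (ii).} Fix $C>D>e^*$, and let $e$ range over $(e^*,D)$. As $e\downarrow e^*$, both $\ell(C,e)$ and $\ell(D,e)$ decrease to $q$. We first show that
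\begin{equation}\label{eq:pre}
F^{-1}(\Delta_D(q))=\Delta_C(q).
\end{equation}
If $F(c)\gg q$, then $c\gg q$ because $F(c)\le c$. Conversely, let $c\in\Delta_C(q)$. For $e$ close to $e^*$, we have $c\in U(C,e)$. On this open set $\varphi_i(\cdot,e)$ is a nonconstant affine function, because $e$ is not flat. It is bounded below by $\varphi_i(\cdot,e^*)=q_i$, and it cannot attain a minimum. Hence $F(c)\ge\varphi(c,e)\gg q$, which proves \eqref{eq:pre}.

By \eqref{eq:pre}, the open sets $W_e$ increase to $\Delta_C(q)$ as $e\downarrow e^*$. On each of them, \eqref{eq:comp} gives
\[
F(c)-q=d+\beta\,(c-q)
\]
for a vector $d$ and a scalar $\beta\ne0$. Since the sets are nested, one pair $(d,\beta)$ works on all of $\Delta_C(q)$. Moreover, $F$ maps $\Delta_C(q)$ onto $\Delta_D(q)$. So for each $i$, the map $s\mapsto d_i+\beta s$ takes $(0,C-e^*)$ onto $(0,D-e^*)$.

If $\beta<0$, then $d_i=D-e^*$ for all $i$ and $\beta=-(D-e^*)/(C-e^*)$. Summing over agents gives $D-e^*=(n-1)(D-e^*)$, which is impossible for $n\ge3$. Hence $d=0$ and $\beta=(D-e^*)/(C-e^*)$. This is (ii) for $c\gg q$ and estates $D$ strictly between $e^*$ and $c_N$. Continuity gives the remaining cases.
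\end{proof}

Full-compensation consistency carries these formulas to all claims vectors.

\begin{lemma}\label{lem:ext}
Suppose in addition that $\varphi$ satisfies full-compensation consistency. Let $\ell=p(t)$ for some $t$, and let either $b=0$, or $t=e^*<\infty$ and $b\in[0,1]$. Then for every $c$, the vector $x=c\wedge\ell+b\,(c-\ell)^+$ satisfies $\varphi(c,x_N)=x$.
\end{lemma}

\begin{proof}
For $c\ge\ell$, this is Lemma~\ref{lem:path}. Let $S=\{i:c_i>0\}$, and suppose first that $c_i\ge\ell_i$ on $S$. Apply Lemma~\ref{lem:path} to the claims $c\vee\ell$. The agents outside $S$ are paid in full, and removing them gives the assertion.

For general $c$ we use induction on $|S|$. We may assume that $c_i<p_i(t)$ for some $i\in S$. Let $s\le t$ be the first time at which $p_j(s)=c_j$ for some $j\in S$. Then $c_i\ge p_i(s)$ on $S$. By the case just treated, $\varphi$ selects $c\wedge p(s)$ at the estate $(c\wedge p(s))_N$, and so pays $j$ in full. Since $c\wedge p(s)\le x$, monotonicity gives $\varphi_j(c,x_N)=c_j=x_j$. Removing $j$ and using the induction hypothesis, we get $\varphi(c,x_N)^{-j}=\varphi(c^{-j},x_N-c_j)=x^{-j}$.
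\end{proof}

\subsection{Characterizations without a Given Threshold}

\begin{theorem}\label{th:sym}
Let $n\ge3$. A rule satisfies \NARR, continuity, composition down, full-compensation consistency and equal treatment of equals if and only if it is $\psi^L$ for some $L\in[0,\infty]$. The threshold $L$ is unique.
\end{theorem}

\begin{proof}
\textit{Necessity.} Each $\psi^L$ treats equals equally, and it has the other properties by Proposition~\ref{pr:basic} and Lemma~\ref{lem:nar}.

\textit{Sufficiency.} Apply Lemma~\ref{lem:path}(i) to a vector of large equal claims. Equal treatment gives $p(e)=(e/n,\dots,e/n)$. Let $L=e^*/n\in[0,\infty]$. For fixed $c$, the vectors $x$ in Lemma~\ref{lem:ext} are exactly the awards of $\psi^L$ as the estate runs from $0$ to $c_N$. Hence $\varphi=\psi^L$.

\textit{Uniqueness.} If $L<a<L'$, take the claims $(a,2a,0,\dots,0)$ and the estate $2a$. Agent~1 is rationed under $\psi^L$ and paid in full under $\psi^{L'}$.
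\end{proof}

\begin{remark}
The five axioms are independent. Each rule below lies outside the P--CEA family and satisfies the four axioms other than the one named.
\begin{itemize}
\item \emph{\NARR.} Take CEL.
\item \emph{Equal treatment.} Take $\psi^{w,P}$ with $w(t)=t\,(1,2,\dots,n)$.
\item \emph{Continuity.} Use $P$ when all claims are positive and CEA otherwise. Rationed agents have positive claims, so a reallocation covered by \NARR\ never switches between the two cases.
\item \emph{Composition down.} Award $c-(c-t)^+/(1+t)$, where $t\ge0$ balances the budget. Awards are nondecreasing in $t$, and the total of a rationed group depends only on $t$ and its total claim. The first-stage arguments of Proposition~\ref{pr:basic} and Lemma~\ref{lem:nar} give continuity, full-compensation consistency and \NARR.
\item \emph{Full-compensation consistency.} Take the $\alpha_{\min}$ rule, which applies $\psi^L$ with $L=\min_i c_i$. If $e<n\min_i c_i$, it divides equally. Otherwise the smallest claimants are paid in full. So either both problems compared in \NARR\ are divided equally, or they have the same smallest claim. The same two cases give composition down.
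\end{itemize}
The condition $n\ge3$ is also needed, since CEL satisfies all five axioms when $n=2$.
\end{remark}

The axioms of BEKM treat agents symmetrically through the common threshold. Ours still determine the form of the rule when all symmetry is dropped.

\begin{theorem}\label{th:asym}
Let $n\ge3$. A rule satisfies \NARR, continuity, composition down and full-compensation consistency if and only if it is a baseline rule $\psi^{w,\rho}$ in which either
\begin{enumerate}
\item[(a)] $\rho=P$, or
\item[(b)] $|M(w)|=2$ and $\rho$ is a two-agent rule satisfying continuity, composition down and full-compensation consistency.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Necessity.} In both cases $\rho$ satisfies the four axioms. Apply Proposition~\ref{pr:basic} and Lemma~\ref{lem:nar}.

\textit{Sufficiency.} We prove the representation for all $n\ge1$ by induction. For $n\le2$, take $w\equiv0$ and $\rho=\varphi$; for $n=1$ this rule is $P$. Let $n\ge3$, and take $e^*$ and $p$ from Lemma~\ref{lem:path}. If $e^*<\infty$, Lemma~\ref{lem:ext} gives $\varphi=\psi^{w,P}$ with $w(t)=p(te^*)$.

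Suppose $e^*=\infty$. Let $q=p(\infty)=\lim_{t\to\infty}p(t)\in[0,\infty]^N$ and $K=\{i:q_i<\infty\}$. Since $p_N(t)=t$, we have $K\ne N$. By Lemma~\ref{lem:ext} and continuity,
\begin{equation}\label{eq:first}
\varphi\big(c,(c\wedge p(t))_N\big)=c\wedge p(t)\qquad\text{for all $c$ and all } t\in[0,\infty].
\end{equation}
If $K$ is empty, this describes $\varphi$ completely, and we take for $w$ a reparametrization of $p$. Otherwise, let $\bar q$ equal $q$ on $K$ and $0$ elsewhere. For a problem $(z,r)$ with population $K$, define
\[
\sigma(z,r)=\varphi(\bar q+z,\;q_K+r)-\bar q .
\]
By \eqref{eq:first}, $\varphi(\bar q+z,q_K)=\bar q$. Monotonicity then shows that $\sigma$ is a rule for $K$.

An agent in $K$ is rationed under $\sigma$ exactly when she is rationed in the corresponding problem under $\varphi$. So $\sigma$ inherits \NARR, as well as continuity and composition down. For full-compensation consistency, suppose $\sigma_j(z,r)=z_j$. Then $\varphi$ pays $j$ in full at $(\bar q+z,q_K+r)$. It also pays her in full at $(\bar q+z^{-j},q_K+r-z_j)$, where she claims only $q_j$. Removing her from these two problems gives the same problem, so the other agents receive the same awards in both.

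Next we claim that
\begin{equation}\label{eq:second}
\varphi(c,e)=c\wedge q+\sigma(z,r),\qquad\text{where } z=(c-q)^+\text{ and } r=e-(c\wedge q)_N\ge0 .
\end{equation}
Let $J=\{i:c_i\le q_i\}$, which contains $N\setminus K$. By \eqref{eq:first} and monotonicity, the members of $J$ are paid in full both at $(c,e)$ and at $(\bar q+z,q_K+r)$. Removing them from either problem leaves the claims $c_i$ for $i\notin J$ and the estate $q_{N\setminus J}+r$. This proves \eqref{eq:second}.

By induction, $\sigma=\psi^{v,\rho}$ for a pair $(v,\rho)$ on $K$ of type (a) or (b). Let $w$ follow $p$ from $0$ to $q$ and then follow $q+v$. Then $M(w)=M(v)$. The identities
\[
c\wedge(q+v)=c\wedge q+(c-q)^+\wedge v,\qquad \big(c-(q+v)\big)^+=\big((c-q)^+-v\big)^+
\]
turn \eqref{eq:first} and \eqref{eq:second} into $\varphi=\psi^{w,\rho}$.
\end{proof}

\subsection{A Given Threshold: Correction and Stability}

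Fix $L\in[0,\infty)$, and let $\mathcal C_L$ be the set of problems with $e\ge(c\wedge L)_N$. Under BEKM's convention on $L$, their axioms take the following form.

\begin{axiom}[\SLBA]
On $\mathcal C_L$, $\varphi(c,e)\ge c\wedge L$. On all other problems, $\varphi(c,e)=CEA(c,e)$.
\end{axiom}

\begin{axiom}[\NARL]
On $\mathcal C_L$, a reallocation by a group whose members claim at least $L$, before and after, leaves the group's total award unchanged.
\end{axiom}

BEKM require the initial claims to exceed $L$ strictly. This is equivalent, since any nontrivial reallocation can be routed through the profile in which the group's claims are equal. Outside $\mathcal C_L$, their convention lowers the threshold to $\lambda$, and CEA satisfies the resulting requirement.

These two axioms imply \NARR. Indeed, if both problems in \NARR\ have estate at most the sum of the claims truncated at $L$, the rule is CEA at both. Otherwise, as in the proof of Lemma~\ref{lem:nar}, both problems lie in $\mathcal C_L$ and the members of the group claim more than $L$ in both.

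They do not, however, imply $\varphi=\psi^L$.

\begin{example}
Let $L>0$. Use CEA when exactly two claims are at least $L$, and $\psi^L$ otherwise. This rule satisfies \SLBA. A reallocation covered by \NARL\ does not change the set of agents claiming at least $L$. When that set is a pair, everyone else is paid in full on $\mathcal C_L$, so the pair's total is fixed. Hence \NARL\ holds too. Yet for $L=2$, in the problem of Example~\ref{ex:one}, the rule selects $(1,4,4)$ rather than $(1,3,5)$.
\end{example}

The proof in BEKM uses a third agent above the threshold. When there is one, the conclusion survives even if both axioms hold only approximately.

\begin{theorem}\label{th:stab}
Let $\varepsilon,\delta\ge0$, and let $\varphi$ be a rule such that, on $\mathcal C_L$,
\begin{enumerate}
\item[(a)] no reallocation by a group whose members claim at least $L$, before and after, raises the group's total award by more than $\varepsilon$;
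\item[(b)] $\sum_{i\in N}\big(\min\{c_i,L\}-\varphi_i(c,e)\big)^+\le\delta$.
\end{enumerate}
Then at every problem in $\mathcal C_L$ with at least three claims of $L$ or more,
\[
|\varphi_i(c,e)-\psi^L_i(c,e)|\le4\varepsilon+7\delta\qquad\text{for all } i\in N.
\]
The coefficient $4$ cannot be lowered, even when $n=3$ and $\delta=0$.
\end{theorem}

\begin{proof}
\textit{The bound.} Fix such a problem. Let $H=\{i:c_i\ge L\}$ and $Z=\sum_{i\in H}(c_i-L)$. For $z\in\R^H_+$ with $z_H=Z$, replace the claims in $H$ by $L+z_i$, and let $u(z)$ be the value of $\varphi-\psi^L$ at the resulting problem.

Agents claiming at most $L$ are paid in full by $\psi^L$. By (b), the sum of $u_i$ over any set of such agents lies in $[-\delta,0]$. This proves the bound for $i\notin H$. With $\eta=\varepsilon+\delta$, it also gives two facts.
\begin{enumerate}
\item[(A)] If $z$ is supported on $T\subseteq H$, then $|u_T(z)|\le\delta$. This holds because $u_N=0$.
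\item[(B)] If $i\in H$ and $z_i=z'_i$, then $|u_i(z)-u_i(z')|\le\eta$. Indeed, the total award of $H\setminus\{i\}$ changes by at most $\varepsilon$, that of $N\setminus H$ by at most $\delta$, and $\psi^L_i$ does not change.
\end{enumerate}
Let $m=\sup\{|u_i(z)|:i\in H,\ z\in\R^H_+,\ z_H=Z\}$, which is at most $c_N$. Fix $i\in H$ and $z$, and put $v=|u_i(z)|$ and $a=z_i$. Since (A) and (B) also hold for $-u$, we may assume $u_i(z)=v$. Choose two other agents $j,k\in H$, and write vectors supported on $i,j,k$ as triples.

\textit{Case 1: $a\ge Z/2$.} By (B) and (A), $u_j(a,Z-a,0)\le-v+\eta+\delta$. At $y=(2a-Z,Z-a,Z-a)$, (B) gives $u_j(y)\le-v+2\eta+\delta$. The same holds for $k$. By (A), $u_i(y)\ge2v-4\eta-3\delta$.

\textit{Case 2: $a\le Z/2$.} By (B) and (A), $u_k(a,0,Z-a)\le-v+\eta+\delta$. Using (B) and (A) again, $u_j(0,a,Z-a)\ge v-2\eta-2\delta$. At $y=(a,a,Z-2a)$, (B) gives $u_i(y)\ge v-\eta$ and $u_j(y)\ge v-3\eta-2\delta$. By (A), $-u_k(y)\ge2v-4\eta-3\delta$.

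In both cases $m\ge2v-4\eta-3\delta$. Taking the supremum over $i$ and $z$ gives $m\le4\eta+3\delta=4\varepsilon+7\delta$.

\medskip
\textit{Sharpness.} Let $n=3$ and $\gamma>0$. Choose a $\gamma$-Lipschitz function $\theta:\R\to[0,3]$, with compact support in $[2,\infty)$, that equals $3$ on an interval of length one. Define $g$ on $[0,1]$ by
\[
g(0)=0,\qquad g(t)=\theta(\log_2(1/t))\ \text{ for } 0<t\le\tfrac12,\qquad g(1-t)=-g(t).
\]
Then $g$ is Lipschitz and vanishes on $[\frac14,\frac34]$. Also $g(a)=g(2a)=3$ for some $a\le\frac18$.

For $z\in\Delta_1$, let $G(z)=g(z_1)+g(z_2)+g(z_3)$. We claim that $-\gamma\le G\le3+\gamma$. Assume $z_1\le z_2\le z_3$, so that $g(z_1)\in[0,3]$. If $z_3<\frac12$, then $z_2>\frac14$ and $g(z_2)=g(z_3)=0$. If $z_3\ge\frac12$, then $z_2\le z_1+z_2\le\min\{2z_2,\frac12\}$, and so
\[
|g(z_2)+g(z_3)|=|g(z_2)-g(z_1+z_2)|\le\gamma .
\]
This proves the claim.

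Put $h_i(z)=g(z_i)-G(z)/3$. These functions sum to zero. Each $h_i$ is Lipschitz and vanishes when $z_i=0$, so for small $\kappa>0$ we have $\kappa|h_i(z)|\le z_i/2$ everywhere. Define a rule by
\[
\varphi_i\big(L+z,\;3L+\tfrac12\big)=L+\tfrac12z_i+\kappa h_i(z)\qquad(z\in\Delta_1),
\]
and $\varphi=\psi^L$ on all other problems. It satisfies (b) with $\delta=0$. The reallocations in (a) neither enter nor leave the set of modified problems. On that set, a pair gains what the third agent loses, which is at most $\varepsilon=\kappa(1+2\gamma/3)$. Other groups gain nothing. At $z=(a,a,1-2a)$, we have $G=3$ and $h_3=-4$. So agent~3's award differs from her P--CEA award by $4\kappa=4\varepsilon/(1+2\gamma/3)$. Now let $\gamma\to0$.
\end{proof}

The case $\varepsilon=\delta=0$ is the valid part of the theorem of BEKM. One further axiom gives their conclusion on all problems.

\begin{corollary}\label{cor:repair}
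Let $n\ge3$. A rule satisfies \NARL, \SLBA\ and full-compensation consistency if and only if it is $\psi^L$.
\end{corollary}

\begin{proof}
The rule $\psi^L$ has these properties by its definition and Proposition~\ref{pr:basic}. Conversely, \SLBA\ settles the problems outside $\mathcal C_L$. Given $(c,e)\in\mathcal C_L$, raise each claim below $L$ to $L$, and raise the estate by the same total amount. By Theorem~\ref{th:stab}, $\varphi$ and $\psi^L$ agree on the new problem. Under either rule, the agents whose claims were raised are paid in full in both problems. Removing them from the two problems gives the same problem, so the other agents' awards are the same in both. Hence $\varphi(c,e)=\psi^L(c,e)$.
\end{proof}

In particular, for every $L$, the hypotheses of this corrected theorem imply those of Theorems~\ref{th:sym} and~\ref{th:asym}.

\section{Dual Analysis}\label{sec:dual}

The \emph{dual} of $\varphi$ is $\varphi^d(c,e)=c-\varphi(c,c_N-e)$. The dual of $\psi^L$ selects $P((c-L)^+,e)$ when $e\le\sum_i(c_i-L)^+$, and $CEL(c,e)$ otherwise. Thus $L$ acts as a deductible.

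Continuity and equal treatment of equals are self-dual. An agent is rationed by $\varphi$ at $(c,c_N-e)$ exactly when $\varphi^d$ gives her a positive award at $(c,e)$. Substitution shows that the duals of our other three axioms are as follows.

\medskip
\noindent\textbf{Composition Up.} If $e\le e'\le c_N$, then $\varphi(c,e')=\varphi(c,e)+\varphi(c-\varphi(c,e),e'-e)$.

\medskip
\noindent\textbf{Null-Compensation Consistency.} If $\varphi_j(c,e)=0$, then $\varphi(c^{-j},e)=\varphi(c,e)$.

\medskip
\noindent\textbf{No Advantageous Reallocation among Recipients.} A group cannot gain from a reallocation before and after which all its members receive positive awards.

\medskip
Applying Theorems~\ref{th:sym} and~\ref{th:asym} to $\varphi^d$ gives the following.

\begin{corollary}
Let $n\ge3$. A rule satisfies continuity and the three axioms above if and only if it is the dual of a rule in Theorem~\ref{th:asym}. It also satisfies equal treatment of equals if and only if it is the dual of $\psi^L$ for some $L\in[0,\infty]$.
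\end{corollary}

The two composition axioms are not interchangeable here. Contrary to Table~1 of BEKM, $\psi^L$ violates composition up when $0<L<\infty$. With claims $(2L,4L)$ and all other claims zero, two installments of $2L$ yield $(2L,2L)$, whereas a single estate of $4L$ yields $(3L/2,5L/2)$.

\section{Conclusion}

With at least three agents, the guaranteed minimum in the P--CEA family need not be postulated. Immunity to reallocation among rationed agents, continuity and composition down already produce a fixed baseline on the problems where everyone is rationed. Full-compensation consistency extends the two-stage form to all problems, and equal treatment makes the baseline common. When the threshold is given and at least three claims reach it, small violations of the original axioms allow only small departures from the rule.

Several questions remain. We have not classified the rules that arise without full-compensation consistency, a class that contains the $\alpha_{\min}$ rule. We do not know the best coefficient of $\delta$ in Theorem~\ref{th:stab}, or whether Theorem~\ref{th:sym} has a similar quantitative form.

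\begin{thebibliography}{99}
\bibitem{bekm} Bandyopadhyay, A., S. Ertemel, R. Kumar and S. Mukherjee (2026). Integrating proportionality and egalitarianism in claims problems. arXiv:2605.26948.
\bibitem{cmt} Chambers, C. P. and J. D. Moreno-Ternero (2017). Taxation and poverty. \emph{Social Choice and Welfare} 48, 153--175.
\bibitem{chun} Chun, Y. (1988). The proportional solution for rights problems. \emph{Mathematical Social Sciences} 15, 231--246.
\bibitem{gp} Gim\'enez-G\'omez, J.-M. and J. E. Peris (2014). A proportional approach to claims problems with a guaranteed minimum. \emph{European Journal of Operational Research} 232, 109--116.
\bibitem{hmo} Hougaard, J. L., J. D. Moreno-Ternero and L. P. \O sterdal (2013). Rationing in the presence of baselines. \emph{Social Choice and Welfare} 40, 1047--1066.
\bibitem{hyers} Hyers, D. H. (1941). On the stability of the linear functional equation. \emph{Proceedings of the National Academy of Sciences} 27, 222--224.
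\bibitem{ju} Ju, B.-G. (2013). Coalitional manipulation on networks. \emph{Journal of Economic Theory} 148, 627--662.
\bibitem{jms} Ju, B.-G., E. Miyagawa and T. Sakai (2007). Non-manipulable division rules in claim problems and generalizations. \emph{Journal of Economic Theory} 132, 1--26.
\bibitem{kp} Kalton, N. J. and N. T. Peck (1979). Twisted sums of sequence spaces and the three space problem. \emph{Transactions of the American Mathematical Society} 255, 1--30.
\bibitem{kkm} Knaster, B., C. Kuratowski and S. Mazurkiewicz (1929). Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fundamenta Mathematicae} 14, 132--137.
\bibitem{mar} Mart\'inez, R. (2009). Strong composition down. Characterizations of new and classical bankruptcy rules. M\'alaga Economic Theory Research Center, Working Paper 2009-4.
\bibitem{m85} Moulin, H. (1985). Egalitarianism and utilitarianism in quasi-linear bargaining. \emph{Econometrica} 53, 49--67.
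\bibitem{m87} Moulin, H. (1987). Equal or proportional division of a surplus, and other methods. \emph{International Journal of Game Theory} 16, 161--186.
\bibitem{m99} Moulin, H. (1999). Rationing a commodity along fixed paths. \emph{Journal of Economic Theory} 84, 41--72.
\bibitem{m00} Moulin, H. (2000). Priority rules and other asymmetric rationing methods. \emph{Econometrica} 68, 643--684.
\bibitem{on} O'Neill, B. (1982). A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences} 2, 345--371.
\bibitem{sch} Schlegel, C. (2026). Bi-compositional division rules. arXiv:2609.01489.
\bibitem{sto} Stovall, J. E. (2014). Collective rationality and monotone path division rules. \emph{Journal of Economic Theory} 154, 1--24.
\bibitem{t15} Thomson, W. (2015). For claims problems, compromising between the proportional and constrained equal awards rules. \emph{Economic Theory} 60, 495--520.
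\bibitem{t19} Thomson, W. (2019). \emph{How to Divide When There Isn't Enough}. Cambridge University Press.
\bibitem{young} Young, H. P. (1988). Distributive justice in taxation. \emph{Journal of Economic Theory} 44, 321--335.
\end{thebibliography}

\end{document}
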